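# Efficient Confidence Intervals for (S, s) Inventory Policies under Adaptive Demand Censoring

Claude

*Autonomous unpublished manuscript*

We study inference for the optimal finite-horizon $(S,s)$ policy from $n$ seasons of sales data. Demand is continuous and may be serially dependent through an observed finite Markov state. Each stock level may depend on all earlier observations. We solve the dynamic program with Kaplan–Meier estimates of the demand laws. Suppose the optimum is nondegenerate, and the stocking frequencies converge and meet explicit coverage and identification conditions. We prove that the estimated levels are then jointly asymptotically normal and semiparametrically efficient, and we construct asymptotically exact confidence intervals. This corrects and extends the censored-data theorem of Ban (2020), and extends the uncensored theory of Zhang, Ye and Haskell (2025). For almost every cost vector whose optimal levels lie inside the search range, the identification conditions are also necessary for consistent estimation. Under further conditions on the optimal policy, the intervals remain valid on data from a learning rule that explores in a vanishing fraction of seasons.

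*Key words:* inventory management; demand censoring; adaptive data; semiparametric efficiency; confidence intervals

## 1. Introduction

Consider a decision-maker (DM) who has records of $n$ selling seasons of $T$ periods each. She wants to estimate the optimal policy of Scarf (1960) and attach error bars to it.

Ban (2020) posed this problem for three kinds of records: (a) demands, (b) a mixture of demands and sales censored at preset levels, and (c) sales only. Her main results, Theorems 4 and 5, assert asymptotic normality of the estimated levels. Zhang et al. (2025) showed that these variances omit the error inherited from later periods, and they found the correct limit for uncensored data. We know of no corresponding result under censoring. Preset levels are also restrictive, since leftover stock is carried over and firms revise their orders after seeing sales.

We ask two questions. (Q1) When do sales records determine the optimal policy? (Q2) What is the smallest attainable asymptotic variance, and can it be attained and estimated when stock levels are chosen adaptively?

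Sec. 3 addresses (Q1) and Sec. 4 addresses (Q2). Sec. 5 treats the total cost, and Sec. 6 gives exact examples.

### 1.1. Summary of main contributions

First, we prove a joint central limit theorem under adaptive censoring and Markov-modulated demand (Theorem 2). It requires a nondegenerate optimum and stocking frequencies that converge and give enough coverage (Assumptions 1–3). Under the same assumptions, its covariance is the efficiency bound (Theorem 3) and can be estimated consistently (Theorem 4). In Scenario (b) we get a closed form that replaces Ban's. Her formula can be too large or too small even when $T=1$, where no error is inherited (Example 1).

Second, we characterize when the policy is determined by sales, for almost every cost vector whose optimal levels lie inside the search range (Theorem 1). Stocking above every $S_t$, which is Ban's Condition (c1), is not enough (Example 2). If the frequencies converge and the highest stock level has positive frequency, we obtain a dichotomy for such costs: either consistent estimation is impossible, or our estimator is efficient (Corollary 2).

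Third, our coverage condition allows the fraction of informative seasons to vanish at the top of the relevant demand range. This happens when the DM follows her own estimates. Theorem 5 verifies the condition for such a rule. Its main extra assumptions are that reorder points are positive and that orders occur with positive probability in every state.

### 1.2. Literature Review

The closest works are Ban (2020) and Zhang et al. (2025). The latter use multi-sample $U$-processes and assume that no demand is censored. We follow them in treating the estimated levels as near-zeros of estimating equations, and we claim nothing new for independent uncensored demand. Chen, Isik and Milz (2026) prove limit theorems for empirical dynamic programming with an infinite horizon.

Huh et al. (2011) applied the estimator of Kaplan and Meier (1958) to inventory control, and Kumar and Mouchtaki (2026) compute its worst-case newsvendor regret. Identification from censored data is studied by Bu et al. (2023) for pricing and by Hssaine and Sinclair (2024) for the newsvendor. See also Chen, Jin and Qin (2026) on partial identification and minimax regret.

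Two recent papers give finite-sample cost bounds for censored multi-period problems without setup costs. Qin et al. (2026) truncate demand at caps that contain both the optimal levels and the carried stock. Han et al. (2026) allow adaptive data, propagate errors through marginal costs, and weight coverage by the optimal policy's stock distribution. They also show that upward-biased levels generate their own coverage. Our coverage condition and learning rule are relatives of these ideas. Our subject is the limit law and efficiency of the levels themselves, with setup costs allowed.

We use the classical hazard representation of Kaplan–Meier integrals (Gill 1983, Efron and Johnstone 1990, Akritas 2000). Under adaptive stocking its noise term need not be a martingale in the demand level, so we use martingales indexed by seasons. Ganchev et al. (2009) gave finite-sample bounds for adaptive censoring of discrete laws.

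### 1.3. Preliminaries

We write $\Rightarrow$ for convergence in distribution, and "w.h.p." for "with probability tending to one". Also, $x^-=\max(-x,0)$, $x^{\otimes2}=xx^\top$, and $|\cdot|$ is the maximum norm. References to Ban (2020) follow the version of April 20, 2019. Proofs are in the appendices.

## 2. The Model

### 2.1. Dynamic Inventory Management Problem

Period $t$ begins in an observed state $v\in\mathcal V_t$. The sets $\mathcal V_t$ are finite and disjoint, with $\mathcal V_1=\{v_1\}$ and $\mathcal V_{T+1}=\{\partial\}$. After the order arrives, the system moves along an edge $e=(v,w)$ with probability $p_e>0$, and the demand $D_e\ge0$ is drawn from $F_e$. State $v$ is visited with probability $\pi_v>0$. The unknown model is $P=(p,F)$. One state per period gives the independent demands of Ban (2020). Throughout, $e=(v,w)$ and $t$ is the period of $v$.

The unit ordering, backlogging and holding costs are $c_t\ge0$ and $b_t,h_t>0$. The discount factor is $\alpha_t\in(0,1]$. The setup costs $K_t$ are all positive or all zero. Put $c_{T+1}=0$, and assume $\beta_t:=b_t-c_t+\alpha_tc_{t+1}>0$.

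We write Scarf's recursion in terms of marginal costs. Given reorder points $s$, set $g_\partial=0$, $s_\partial=+\infty$, and
$$
g_v(y;s,P)=-\beta_t+\sum_{e=(v,w)}p_e\,\mathbb E\big[(b_t+h_t)\mathbb I(D_e\le y)+\alpha_t\mathbb I(y-D_e\ge s_w)\,g_w(y-D_e;s,P)\big].\tag{1}
$$
Let $G_v(y;s,P)=\int_0^yg_v(x;s,P)\,dx$. It involves only the reorder points of later periods. Fix finite search caps $\bar S_t>0$. Working backwards, let $S_v$ be the smallest minimizer of $G_v$ on $(-\infty,\bar S_t]$, and let
$$
s_v=\min\{y:G_v(y)\le G_v(S_v)+K_t\}.\tag{2}
$$
The target is $\theta=\theta(P)=(S_v,s_v)_v$. Without setup costs $s_v=S_v$, and we keep only the coordinates $S_v$. Omitted arguments take their true values.

By induction, $g_v\le-\beta_t$ on $(-\infty,0)$. Hence $0\le S_v\le\bar S_t$ and $-K_t/\beta_t\le s_v\le S_v$. These definitions and bounds apply to any demand laws on $[0,\infty]$.

Suppose that demands have finite means and $K_t\ge\alpha_tK_{t+1}$. Suppose also that the caps either exclude no global minimizer or equal a common storage limit. Then the $K$-convexity argument shows that it is optimal to order up to $S_v$ whenever inventory is below $s_v$ (Scarf 1960, Sethi and Cheng 1997).

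### 2.2. Problem Assumptions

**Assumption 1 (Demand).** Each $F_e$ has a bounded density $f_e$ with finitely many discontinuities.

Let $\underline d_e$ and $\bar d_e\le\infty$ be the endpoints of the support. The DM need not know them.

**Assumption 2 (Nondegeneracy).** For each $v$, the minimizer $S_v$ is unique, $S_v<\bar S_t$, and $g_v'(S_v)>0$. Each $f_e$ is continuous at $S_v$ and, if $w\ne\partial$, at $S_v-s_w$. If $K_t>0$, then $g_v(s_v)<0$.

The two derivative conditions say that the denominators in Ban's variance formulas are nonzero. Theorem 1(iii) shows that Assumption 2 is generic when the caps do not bind.

### 2.3. Description of the Available Data

In each period of each season the DM records the edge, the stock level $X$, and the sales $Z=\min(D,X)$. The value $X=\infty$ means that demand itself was recorded.

The level $X$ may be any function of the current state, all earlier records, and independent randomization. Given that information, the edge and the demand are drawn as in Sec. 2.1. Let
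$$N_v(z)=\#\{\text{seasons among the first } n \text{ that visit } v \text{ with } X\ge z\}.$$

## 3. Identification and consistent estimation

Let $\hat p_e$ be the observed transition frequency. Among the seasons that use $e$, let $R_e(z)$ count those with $Z\ge z$. Let $A_e$ be the counting measure of the sales with $Z<X$. The Kaplan–Meier estimate is
$$1-\hat F_e(z)=\prod_{x\le z}\Big(1-\frac{A_e(\{x\})}{R_e(x)}\Big),$$
with any remaining mass placed at $+\infty$. Our estimator is $\hat\theta=\theta(\hat P)$, where $\hat P=(\hat p,\hat F)$. In Scenario (b), $\hat F$ is the law implicit in Ban's reweighted objective.

The policy depends on demand levels above $S_v$ for two reasons. Earlier orders can leave more than $S_v$ in stock, and a negative reorder point makes the size of a shortage matter. Define
$$
\ell_{v_1}=S_{v_1},\qquad \ell_w=\max\Big\{S_w,\ \max_{e=(v,w)}(\ell_v-\underline d_e)\Big\},\qquad r_e=\ell_v+s_w^-.\tag{3}
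$$
We call $r_e$ the *reach* of edge $e$.

Fix observation limits $\tau_v\in(0,\infty]$. A *completion* is a model $P'=(p,F')$ in which each $F'_e$ is a law on $[0,\infty]$ that agrees with $F_e$ on $[0,\tau_v)$.

**Condition (I1).** For each edge, $r_e<\tau_v$ or $F_e(\tau_v)=1$.

**Condition (I2).** $G_v(y;s,P')>G_v(S_v;s,P')$ for every $v$, every $y\in(S_v,\bar S_t]$, and every completion $P'$.

We say that (I1) *fails strictly* if $r_e>\tau_v$ and $F_e(\tau_v)<1$ for some edge. We say that (I2) *fails strictly* if the opposite strict inequality holds for some $v,y,P'$.

Condition (I2) excludes a better order-up-to level hidden by censoring. Because $G_v$ is affine in each $F'_e$, it suffices to check completions whose tails are point masses. Under Assumption 2, both conditions hold when all $\tau_v=\infty$.

**Theorem 1 (Identification and consistency).** *Let Assumption 1 hold.*

*(i) Suppose that Assumption 2, (I1) and (I2) hold, and that $N_v(z)\xrightarrow{P}\infty$ for all $v$ and $z<\tau_v$. Then $\hat\theta\xrightarrow{P}\theta$.*

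*(ii) Suppose that Assumption 2 holds, no $s_v$ is zero, and the stock in state $v$ never exceeds $\tau_v$. If (I1) or (I2) fails strictly, some completion $P'$ satisfying Assumption 1 has $\theta(P')\neq\theta$. The data have the same law under $P$ and $P'$, so no estimator is consistent at both.*

*(iii) Fix everything except $(c_t,K_t)_{t\le T}$. For Lebesgue-almost every such vector with all $S_v<\bar S_t$, the following hold: Assumption 2 is satisfied, no $s_v$ is zero, and either (I1) and (I2) both hold or one fails strictly. Without setup costs, the same is true for almost every $(c_t)_{t\le T}$.*

## 4. Confidence intervals of the estimated policy

### 4.1. Asymptotic normality

The importance of demand level $z$ on edge $e$ is measured by
$$
W_e(z)=\max\ \mathbb P\big(S_u-D_{e_1}-\dots-D_{e_j}+s_w^-\ge z\big).\tag{4}
$$
The maximum is over all states $u$ and all paths $e_1,\dots,e_j$ from $u$ to $v$, including the empty path. Demands along a path are independent. The function $W_e$ is positive below $r_e$ and zero above it.

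**Assumption 3 (Stock levels).**

1. *Stability.* There are deterministic, nonincreasing, left-continuous functions $H_v$ such that $N_v(z)/n\xrightarrow{P}H_v(z)$ for all but countably many $z$.
2. *Coverage.* There are $c_0,\varepsilon_0>0$ such that each edge is of one of two types.
   - Type A: $N_v(\bar d_e)\ge c_0n$ w.h.p.
   - Type B: $r_e<\bar d_e$; w.h.p. $N_v(z)\ge c_0nW_e(z)$ for all $z$; and $N_v(r_e+\varepsilon_0)/\sqrt n\xrightarrow{P}\infty$.
3. *Identification.* For some $\tau$, (I1) and (I2) hold and $N_v(z)\xrightarrow{P}\infty$ for $z<\tau_v$.

Parts 2 and 3 are automatic under Assumption 2 if a positive fraction of the visits to each state is uncensored. Type B needs no uncensored season, and it allows $H_v(z)\to0$ as $z\uparrow r_e$.

For $\theta'=(S',s')$, define
$$
\Psi(\theta',P')=\Big(g_v(S'_v;s',P'),\ \ G_v(s_v';s',P')-G_v(S_v';s',P')-K_t\Big)_v .
$$
Without setup costs, put $s'=S'$ and keep only the first components. Then $\Psi(\theta,P)=0$. Let $J$ be the derivative of $\Psi(\cdot,P)$ at $\theta$. Lemma EC.1 shows that it exists and is invertible.

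Let $k_e(d;\theta',P')$ be the value of $\Psi(\theta',P')$ when $F_e'$ is replaced by a point mass at $d$. Define
$$
B_ek(z)=k(z)-\mathbb E[k(D_e)\mid D_e>z],\qquad 
\kappa_e=\frac{\partial\Psi}{\partial p_e}-\sum_{e'=(v,w')}p_{e'}\frac{\partial\Psi}{\partial p_{e'}},
$$
with the derivatives taken at $(\theta,P)$.

**Theorem 2 (Asymptotic normality).** *Under Assumptions 1–3, $\sqrt n(\hat\theta-\theta)\Rightarrow\mathcal N(0,\Sigma)$, where $\Sigma=J^{-1}\Omega J^{-\top}$ and, with $0/0=0$,*
$$
\Omega=\sum_{e=(v,w)}\left\{\int\frac{(B_ek_e(z))^{\otimes2}}{p_eH_v(z)}\,dF_e(z)+\frac{p_e}{\pi_v}\,\kappa_e^{\otimes2}\right\}.\tag{5}
$$

The stocking rule enters only through $H_v$. The second term is the price of estimating the transitions, and it vanishes for independent demands.

**Corollary 1 (Scenario (b)).** *Let Assumptions 1 and 2 hold with one state per period. Suppose a preset limiting fraction $q<1$ of the seasons is censored at $(x_1,\dots,x_T)$, and the others are uncensored. With $\varphi_t=-J^{-1}k_t$,*
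$$
\Sigma=\sum_{t=1}^T\Big\{\operatorname{Var}\varphi_t(D_t)+\frac q{1-q}\,\mathbb P(D_t>x_t)\operatorname{Var}\big(\varphi_t(D_t)\mid D_t>x_t\big)\Big\}.\tag{6}
$$

### 4.2. Efficiency

Let $\chi=(\gamma,\eta)$ consist of bounded functions $\gamma_e$ and numbers $\eta_e$, with $\sum_{e=(v,w)}p_e\eta_e=0$ for each $v$. The model $P_{n,\chi}$ multiplies the hazard rate of $F_e$ by $1+\gamma_e/\sqrt n$ and multiplies $p_e$ by $1+\eta_e/\sqrt n$. The stocking rule is unchanged.

An estimator $\tilde\theta$ is *regular* if the limit law of $\sqrt n(\tilde\theta-\theta(P_{n,\chi}))$ under $P_{n,\chi}$ exists and does not depend on $\chi$.

**Theorem 3 (Efficiency).** *Under Assumptions 1–3, $\hat\theta$ is regular. The limit law of every regular estimator is a convolution of $\mathcal N(0,\Sigma)$ with another law. For every estimator $\tilde\theta$ and every nonnegative, symmetric, convex loss $L$,*
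$$
\sup_{\mathcal X\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{\chi\in\mathcal X}\ \mathbb E_{n,\chi}L\big(\sqrt n(\tilde\theta-\theta(P_{n,\chi}))\big)\ \ge\ \mathbb EL\big(\mathcal N(0,\Sigma)\big).
$$

**Corollary 2 (Dichotomy).** *Let Assumption 1 and stability hold. Suppose the stock in state $v$ never exceeds $\tau_v$, and $N_v(\tau_v)\ge c_0n$ w.h.p. for some $c_0>0$. For almost every cost vector, in the sense of Theorem 1(iii), one of the following holds:*

- *no estimator is consistent over the completions satisfying Assumption 1;*
- *Assumptions 2 and 3 hold, so $\hat\theta$ is asymptotically normal and efficient.*

### 4.3. Estimating the asymptotic covariance

Let $\mathbf 1_j$ be the $j$th unit vector. Let $\hat J$ have columns
$$\sqrt n\,\{\Psi(\hat\theta+n^{-1/2}\mathbf 1_j,\hat P)-\Psi(\hat\theta,\hat P)\}.$$
Compute $\hat k_e$, $\hat B_e$ and $\hat\kappa_e$ at $(\hat\theta,\hat P)$, taking $\hat B_ek(z)=0$ where $\hat F_e(z)=1$. Let $\hat\pi_v$ be the visit frequency, and put $\omega_e(z)=(1-\hat F_e(z-))/R_e(z)$. Set
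$$
\hat\Omega=\sum_e\Big\{n\int_{[0,\infty)}(\hat B_e\hat k_e)^{\otimes2}\,\omega_e\,d\hat F_e+\frac{\hat p_e}{\hat\pi_v}\hat\kappa_e^{\otimes2}\Big\},\qquad\hat\Sigma=\hat J^{-1}\hat\Omega\hat J^{-\top}.
$$

**Theorem 4 (Confidence intervals).** *Under Assumptions 1–3, $\hat\Sigma\xrightarrow{P}\Sigma$. Hence, if $\Sigma_{jj}>0$, the interval $\hat\theta_j\pm z(\hat\Sigma_{jj}/n)^{1/2}$ covers $\theta_j$ with probability tending to $\mathbb P(|\mathcal N(0,1)|\le z)$.*

The DM needs neither a density estimate nor knowledge of the rule that produced the stock levels.

### 4.4. Confidence intervals while learning

Suppose each season starts empty, leftover stock is carried over, and unmet demand is lost and unrecorded. Consider the following rule.

- In seasons $\lceil j^{3/2}\rceil$, $j\ge1$, stock up to $\bar S=\max_t\bar S_t$ in every period.
- In any other season $i$, compute $\hat\theta$ from the first $i-1$ seasons. Use the reorder points $\hat s_v$ and the order-up-to levels $\hat S_v+i^{-1/6}$.

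**Theorem 5 (Inference while learning).** *Let Assumptions 1 and 2 hold, with all $s_v>0$ and all $r_e\ne\bar d_e$. Suppose the policy $\theta$, started empty, orders in each state with positive probability. Then the rule satisfies Assumption 3 with*
$$H_v(z)=\mathbb P(\text{policy }\theta\text{ visits }v\text{ with stock at least }z),$$
*so Theorems 2–4 apply. Outside the exploration seasons, the levels in use converge to $\theta$ in probability.*

For $T=1$, the limiting covariance equals that of $n$ uncensored observations.

## 5. Implications for the Total Cost

Let $\mathcal E(\theta')$ be the expected cost of policy $\theta'$ in a new season with backlogging, minus the optimal cost. Under the optimal policy, let $\lambda^S_v$ be the probability of ordering in state $v$. Let $\lambda^s_v$ be the subdensity at $s_v$ of the opening inventory in state $v$, with $\lambda^s_{v_1}=0$. Discount both by $\prod_{j<t}\alpha_j$.

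**Theorem 6 (Excess cost).** *Let Assumptions 1–3 and the optimality conditions of Sec. 2.1 hold, and let the initial inventory be below $s_{v_1}$. With $\xi\sim\mathcal N(0,\Sigma)$,*
$$
n\,\mathcal E(\hat\theta)\Rightarrow\frac12\sum_v\Big\{\lambda_v^S\,g_v'(S_v)\,\xi_{S_v}^2+\lambda_v^s\,|g_v(s_v)|\,\xi_{s_v}^2\Big\}.
$$
*The second terms are absent without setup costs.*

The bound in Ban's Theorem 6 is linear in the estimation errors. The actual excess cost is quadratic in them.

## 6. Exact examples

In each example there is one state per period, $c_t=0$, $b_t=h_t=1$, and the caps are large.

**Example 1 (The censored variance).** Let $T=1$, $K_1=0$, $D\sim U[0,1]$ and $q=1/2$. Then $S=1/2$ and $\varphi(d)=\tfrac12-\mathbb I(d\le\tfrac12)$. Ban's estimator and ours minimize the same function.

| Censoring level | Variance (6) | Ban's Theorem 5 |
|---|---|---|
| $3/4$ | $1/4$ | $5/16$ |
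| $1/4$ | $5/12$ | $17/48$ |

The first row can be checked directly, since w.h.p. the estimator is the median of all $n$ demands. In the second row the earlier intervals undercover.

**Example 2 (Failure of (I1)).** Let $T=2$, $K_t=0$, $\alpha_1=1/2$, $D_1\sim U[0,4]$ and $D_2\sim U[0,1]$. Censor every season at $(2,\,3/4)$. Then $S_2=1/2$, and $g_1(y)=y/2-1+(y-3/4)/8$ on $[5/4,4]$. Hence $S_1=7/4$.

Now spread the top quarter of the law of $D_2$ uniformly over $[3/4,5/4]$. The constant $3/4$ in $g_1$ becomes $13/16$, so $S_1=141/80$. Both models satisfy $x_t>S_t$, and they give the same law of sales.

**Example 3 (Failure of (I2)).** Let $T=2$, $K_t=10/3$, $\alpha_1=0.9$ and $\tau=(3/2,\,5)$. Let $D_2=4$. Let $D_1$ equal $1$ with probability $3/4$ and $z$ otherwise. Up to a constant,
$$G_1(y)=\mathbb E|y-D_1|+0.9\,\mathbb E\,|\max(y-D_1,2/3)-4|.$$
Its minimum lies at a convex kink.

- For $z=2$, the values at $1,2,5,6$ are $3.25,\ 3.525,\ 3.975,\ 5.425$. So $S_1=1$, and (I1) holds.
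- For $z=6$, the values at $1,5,6,10$ are $4.25,\ 4,\ 5.175,\ 11.125$. So $S_1=5$.

The two models give the same law of sales. The minimizers are unique, so by Lemma EC.1(a) the gap persists when the atoms are replaced by narrow uniform laws. A minimum inside the observed range therefore does not certify optimality.

## 7. Conclusion

Under nondegeneracy, stability, coverage and identification, Kaplan–Meier dynamic programming gives efficient confidence intervals for $(S,s)$ policies from adaptively censored sales. The results are asymptotic, for a fixed model and horizon. Three cases remain open here: stocking frequencies that do not converge, unobserved demand states, and coverage guarantees that are uniform near the boundary of identification.

---

# Electronic Companion

The symbols $C$ and $c'$ denote positive constants that may change from line to line. For a function $k$, let $\|k\|_V$ be its supremum norm plus its total variation $\mathrm{TV}(k)$. For a signed measure $Y$ and an interval $I$, let $\|Y\|_I$ be the supremum of $|Y(I')|$ over subintervals $I'$. A monotone function is a mixture of interval indicators, so
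$$\Big|\int_Ik\,dY\Big|\le C\|k\|_V\|Y\|_I.\tag{EC.1}$$

We repeatedly use optional skipping: draws selected on the basis of earlier information form an initial segment of an iid sequence. It gives $\hat p-p=O_P(n^{-1/2})$. It also gives
$$R_e(z)/N_v(z)\xrightarrow{P}p_e(1-F_e(z))\quad\text{whenever }N_v(z)\xrightarrow{P}\infty.\tag{EC.2}$$

## Appendix A: Proofs of results in Section 3

### A.1. Structure of the recursion

**Lemma EC.1.** *Let Assumption 1 hold. Let $|\theta'-\theta|\le\delta$ with $\delta$ small, and allow laws on $[0,\infty]$ in $P^n$, $P'$ and $P''$.*

*(a) If $s^n\to s'$ and $P^n\to P'$ weakly, then $G_v(\cdot;s^n,P^n)\to G_v(\cdot;s',P')$ uniformly on bounded sets. Suppose also that $\theta^n\to\theta'$ and that $P'$ has no finite atoms. Then the derivatives $\partial\Psi/\partial p_e$ converge, and $k_e(d;\theta^n,P^n)\to k_e(d;\theta',P')$ for all but finitely many $d$.*

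*(b) Let $P'$ and $P''$ have the same transition probabilities. Suppose that, on each interval $[0,r_e+2\delta]$, the laws $F'_e$ and $F_e''$ agree and have no mass below $\underline d_e$. Then $g_v(y;s',P')=g_v(y;s',P'')$ for $y\le\ell_v+\delta$.*

*(c) We have $\|k_e(\cdot;\theta',P')\|_V\le C$. If no $F'_{e'}$ has mass below $\underline d_{e'}$, this function is constant on $(r_e+2\delta,\infty]$. If $F'_{e'}\le F_{e'}+\varepsilon$ on $[0,\infty)$ for every $e'$, then*
$$\mathrm{TV}\big(k_e(\cdot;\theta',P');[z,\infty]\big)\le C\{W_e(z-2\delta)+\varepsilon\}.\tag{EC.3}$$

*(d) The function $g_v$ is Lipschitz, and it is $C^1$ outside a finite set. Under Assumption 2, $J$ exists and is invertible.*

*Proof.* Unroll (1). Then $g_u(y;s',P')$ is a constant plus a finite linear combination of probabilities
$$Q(x)=P'(U_1\le x_1,\dots,U_l\le x_l),\qquad U_j=D_{e_1}+\dots+D_{e_j}.$$
Here $e_1,\dots,e_l$ is a path from $u$, and $e_j$ ends in state $w_j$. The thresholds are $x_j=y-s'_{w_j}$ for $j<l$, and $x_l\in\{y,\ y-s'_{w_l}\}$. Each coefficient is a constant times $\prod_jp'_{e_j}$. In particular, $g_u$ is uniformly bounded and affine in each $F_e'$.

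(a) By the portmanteau theorem, $Q$ converges unless some $U_j$ has an atom at $x_j$. This excludes only countably many $y$, and dominated convergence gives the claim for $G_v$. Now suppose there are no finite atoms other than the inserted point mass at $d$. The only exception is then $e_1=e$ with $d=x_1$, which gives the other claims.

(b) Use backward induction in (1), with $y\le\ell_v+\delta$. If $D_e>r_e+2\delta$, then $D_e>y$ and $y-D_e<s'_w$, so the integrand vanishes. If $D_e\ge\underline d_e$, then $y-D_e\le\ell_w+\delta$, where the induction hypothesis applies.

(c) Fix $D_e=d$. Terms whose path avoids $e$ are constant in $d$. Every other term is nonincreasing in $d$ and vanishes at $\infty$, so its variation on $[z,\infty]$ equals its value at $z$. Only $y\le S_u'$ enters $\Psi$. That value is therefore at most
$$P'\big(S_u-\text{(sum of the demands before }e)+s_w^-\ge z-2\delta\big).$$
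Under the support condition, this is zero for $z>r_e+2\delta$. Under the condition $F'\le F+\varepsilon$, replacing the laws one at a time bounds it by $W_e(z-2\delta)+T\varepsilon$.

(d) Under $P$, for each $j$,
$$Q(x)=\int_{-\infty}^{x_j}\mathbb E\big[\mathbb I(U_i\le x_i,\ i<j)\,f_{e_j}(z-U_{j-1})\big]\ \mathbb P(U_i-U_j\le x_i-z,\ i>j)\,dz .$$
The integrand is bounded, so $Q$ is Lipschitz. For $j\ge2$ the integrand is jointly continuous, by dominated convergence, because the partial sums have no atoms. For $j=1$ it is continuous wherever $f_{e_1}$ is. So $Q$ is $C^1$ wherever $f_{e_1}$ is continuous at $x_1$.

This gives the claims on $g_v$ and the differentiability of the first components of $\Psi$. The second components equal $-\int_{s'_v}^{S'_v}g_v(y;s',P)\,dy-K_t$, and they are differentiable by dominated convergence. Ordered by period, $J$ is triangular with diagonal entries $g_v'(S_v)$ and, when there are setup costs, $g_v(s_v)$. ∎

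### A.2. Kaplan–Meier integrals under adaptive censoring

Fix an edge and drop its index. Let $\Lambda=-\log(1-F)$, viewed as a measure. For a season $i$ that uses the edge, let $A_i$ be its contribution to $A$, and put
$$\Gamma_i(dx)=\mathbb I(Z_i\ge x)\Lambda(dx),\qquad M_i=A_i-\Gamma_i.$$
These measures are zero for the other seasons. Let $\Gamma$ and $M$ be their sums over $i\le n$.

Given everything that precedes the demand, including the edge, both $A_i(I)$ and $\Gamma_i(I)$ have mean $F(I\cap[0,X_i))$.

**Lemma EC.2.** *For every stocking rule, the following hold.*

*(a) $\|M\|_{[0,\infty)}=O_P(\sqrt n)$. If random functions $k_n$ satisfy $\|k_n\|_V=O_P(1)$ and $\int|k_n|\,dF\xrightarrow{P}0$, then $\int k_n\,dM=o_P(\sqrt n)$.*

*(b) For each integer $\mu\ge1$ there are random measures $A^\mu$ and $M^\mu$ that agree with $A$ and $M$ on $\{x:R(x)<\mu\}$. For every fixed interval $I$,*
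$$\mathbb EA^\mu(I)\le\mu\Lambda(I),\qquad\mathbb E\|M^\mu\|_I\le C(1+\mu\Lambda(I))^{1/2}.$$

*Proof.* We begin with a standard chaining bound. Let $\nu$ be a deterministic atomless measure with $1\le\nu(I)<\infty$. Suppose $Y(I')\ge-\nu(I')$ for all subintervals, and $\mathbb EY(I')^4\le C\nu(I')^2$ whenever $\nu(I')\ge1$. Then
$$\mathbb E\|Y\|_I^4\le C\nu(I)^2.\tag{EC.4}$$
To see this, bisect $I$ according to $\nu$ until the cells have mass in $[1,2)$. At depth $l$, the maximum of $|Y|$ over cells has $L^4$ norm at most $C2^{-l/4}\nu(I)^{1/2}$. An initial segment of $I$ consists of at most one cell of each depth, plus part of a finest cell $I''$. On that part, $Y$ lies between $-2$ and $Y(I'')+2$. Summing over $l$ proves (EC.4).

(a) Let $\bar A(I)$ be the sum of the conditional means above, so that $\bar A\le nF$. Because $\Lambda([0,D])$ is standard exponential, the $j$th conditional moments of $A_i(I)$ and $\Gamma_i(I)$ are at most $j!\,F(I)$.

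Rosenthal's martingale inequality (Hall and Heyde 1980, Theorem 2.12) therefore bounds the fourth moments of $(A-\bar A)(I)$ and $(\Gamma-\bar A)(I)$ by $C\{(nF(I))^2+nF(I)\}$. So (EC.4) applies to both measures with $\nu=nF$. This gives the first claim.

Next, partition the line into $2^j$ cells of $F$-mass $2^{-j}$. Let $Y_j$ be the largest value of $\|M\|_I$ over these cells. For $n\ge2^j$ we have $\mathbb EY_j^4\le Cn^22^{-j}$.

Spread the mass that $M$ gives each cell in proportion to $F$. The resulting measure differs from $M$ by at most $4Y_j$ on any interval. By (EC.1),
$$\Big|\int k_n\,dM\Big|\le CY_j\|k_n\|_V+2^jY_j\int|k_n|\,dF.$$
Let $n\to\infty$ and then $j\to\infty$.

(b) Restrict $A_i$ and $\Gamma_i$ to the set of $x$ at which fewer than $\mu$ *earlier* seasons on this edge had $Z\ge x$. Sum over $i$ to get $A^\mu$, $\Gamma^\mu$ and $M^\mu=A^\mu-\Gamma^\mu$.

The restriction is determined before the demand is drawn, and it has no effect where $R<\mu$. Also $d\Gamma^\mu=\min(R,\mu)\,d\Lambda$. Hence $\mathbb EA^\mu(I)=\mathbb E\Gamma^\mu(I)\le\mu\Lambda(I)$.

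The variable $\exp\{aA^\mu(I)-(e^a-1)\Gamma^\mu(I)\}$ has mean one. Indeed, it is the likelihood ratio for multiplying the hazard by $e^a$ on the restricted sets. For $|a|\le1$ this gives
$$\mathbb Ee^{aM^\mu(I)}\le e^{a^2\mu\Lambda(I)}.$$
When $\mu\Lambda(I)\ge1$, take $a=\pm(\mu\Lambda(I))^{-1/2}$ to get $\mathbb EM^\mu(I)^4\le C(\mu\Lambda(I))^2$. Apply (EC.4) with $\nu=\mu\Lambda$, enlarging $I$ if its mass is below one. ∎

We now recall the hazard representation. Put $\bar k(x)=\mathbb E[k(D)\mid D>x]$. If $k$ is monotone then so is $\bar k$, and hence $\|Bk\|_V\le C\,\mathrm{TV}(k)$. The same bound holds on each half-line $[x,\infty]$.

We have $d\bar k=-Bk\,d\Lambda$ and $d\hat F=\omega\,dA$. Where $R>0$, we also have $(1-\hat F(x-))\,d\Lambda=\omega\,d\Gamma$. Suppose $F(\zeta)<1$ and $R(\zeta)>0$. Integrating $d\{(1-\hat F)\bar k\}$ over $[0,\zeta]$ gives the pathwise identity
$$\int k\,d(\hat F-F)=\int_{[0,\zeta]}(Bk)\,\omega\,dM+\int_{(\zeta,\infty]}(k-\bar k(\zeta))\,d\hat F.\tag{EC.5}$$
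The last term vanishes if $k$ is constant beyond $\zeta$.

The weight $\omega$ is at most $1/R$. It is nondecreasing, because
$$\frac{\omega(x+)}{\omega(x)}=1+\frac{\#\{\text{observations censored at }x\}}{R(x+)}.\tag{EC.6}$$

Suppose $R(\zeta)\ge m$ for a deterministic integer $m\ge1$. Split an interval $I\subset[0,\zeta]$ into the intervals on which $\mu/2\le R<\mu$, for $\mu=2m,4m,\dots$. By (EC.1),
$$\Big|\int_I(Bk)\,\omega\,dM\Big|\le C\sum_\mu\frac{V_\mu(k)}{\mu}\|M^\mu\|_I,\qquad V_\mu(k)=\sup_{x\in I:\,R(x)<\mu}\mathrm{TV}(k;[x,\infty]).\tag{EC.7}$$
An empty supremum is zero. Take $k$ to be the indicator of $[0,z]$ and use Lemma EC.2(b). If $R(\zeta)\ge m$ w.h.p., where the deterministic $m$ and $\zeta$ may depend on $n$, then
$$\sup_{z\le\zeta}|\hat F(z)-F(z)|=O_P\Big(\sqrt{(1+\Lambda([0,\zeta]))/m}\Big).\tag{EC.8}$$

### A.3. Proof of Theorem 1

(i) By (EC.2) and (EC.8), $\hat F_e(z)\xrightarrow{P}F_e(z)$ for $z<\tau_v$ with $F_e(z)<1$. Monotonicity extends this to all $z<\tau_v$. By the subsequence principle and compactness of $[0,\infty]$, it suffices to prove the following claim: if deterministic models $P^n$ converge weakly to a completion $P'$, then $\theta(P^n)\to\theta$.

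By (I1) and Lemma EC.1(b), $G_v(\cdot;s,P')=G_v$ on $(-\infty,S_v]$. Together with (I2), this makes $S_v$ the unique minimizer of $G_v(\cdot;s,P')$ on the search range.

Suppose the reorder points of later periods converge. By Lemma EC.1(a), the objective at $v$ converges uniformly on bounded sets, so its minimizers converge to $S_v$. If $K_t>0$, the limit exceeds $G_v(S_v)+K_t$ to the left of $s_v$. It is below that level just to the right of $s_v$, because $g_v(s_v)<0$. So the reorder point at $v$ converges too. Backward induction proves the claim.

(ii) Every completion gives the same conditional law to each record, and hence the same law to the data.

Suppose (I2) fails strictly at $P'$. Approximate the tails of $P'$ weakly by laws with step densities. By Lemma EC.1(a), the strict inequality persists. For such a model, $S_v$ does not minimize $G_v(\cdot;s,P')$, so $\theta(P')\ne\theta$.

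Suppose instead that (I1) fails strictly at $e=(v,w)$. Choose a shortest path, from some state $u$ to $v$, along which $\ell_v=S_u-\sum\underline d_{e_j}$. Start with stock $S_u$ and let the demands be minimal. At each later state $u'$ on the path, the stock strictly exceeds $S_{u'}\ge s_{u'}$. Otherwise a shorter path would attain $\ell_v$.

Let $\nu$ be the discounted sub-probability law of the stock at $v$, starting from $S_u$ at $u$ and stopping at the first reorder. By the preceding paragraph, the top of its support is exactly $\ell_v$. The $S_u$-coordinate of $k_e(d)$ is a constant plus
$$p_e\int\big[(b_t+h_t)\mathbb I(d\le y)+\alpha_t\mathbb I(y-d\ge s_w)g_w(y-d)\big]\nu(dy).$$
This expression is zero for $d>r_e$. For $d$ slightly below $r_e$ there are two cases.

- If $s_w>0$, only the first term contributes, and the expression is positive.
- If $s_w<0$, only the second term contributes. The expression is negative because $g_w<0$ on $(-\infty,0)$.

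Since $\tau_v<r_e$, we may spread the positive tail mass of $F_e$ uniformly either just below $r_e$ or above it. The two completions give different values of $g_u(S_u;s,P')$, so one of these values is nonzero. The function $g_u(\cdot;s,P')$ is continuous and $S_u$ is interior. Hence $\theta(P')\ne\theta$ for that completion.

(iii) We use the classical argument by linear perturbation. Fix the costs of the periods after $t$. By Fubini's theorem, it suffices to discard a null set of $(c_t,K_t)$ for each $v\in\mathcal V_t$.

Put $\underline G_v(y)=\inf_{P'}G_v(y;s,P')$, the infimum being over completions. Both $G_v$ and $\underline G_v$ equal $c_ty$ plus a Lipschitz function that does not involve $(c_t,K_t)$. Their minima over $[0,\bar S_t]$ are concave in $c_t$, and each minimizer is a supergradient. Both minimizers are therefore unique for all but countably many $c_t$.

An interior $S_v$ solves $g_v(S_v)=0$. So it avoids any given finite set for all but finitely many $c_t$. We let it avoid the points excluded by the continuity requirements of Assumption 2. We also let it avoid the points for which a path starting at $v$ would give some edge a reach equal to its observation limit. These points depend only on later costs.

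By Sard's theorem and Lemma EC.1(d), $g_v'(S_v)\ne0$ for almost every $c_t$. It is then positive. Also $S_v>0$, because $g_v(0)\le-\beta_t$.

Given $c_t$, Sard's theorem makes $G_v(S_v)+K_t$ a regular value of $G_v$ for almost every $K_t$. Then $g_v(s_v)<0$. The equality $s_v=0$ holds for at most one $K_t$.

For the remaining cost vectors, (I1) either holds or fails strictly. If it holds, then $\underline G_v=G_v$ on $(-\infty,S_v]$. If $S_v$ is the unique minimizer of $\underline G_v$ for every $v$, then (I2) holds. Otherwise $\underline G_v(y)<G_v(S_v)$ for some $v$ and some $y>S_v$, and (I2) fails strictly. ∎

## Appendix B: Proofs of results in Section 4

Let $n_e$ be the number of seasons that use $e$. Define
$$\Delta_n(\chi)=n^{-1/2}\sum_e\Big(\int\gamma_e\,dM_e+\eta_en_e\Big),\qquad\|\chi\|^2=\sum_ep_e\Big(\int\gamma_e^2H_v\,dF_e+\pi_v\eta_e^2\Big).$$
Reveal the transitions and demands in chronological order. Then $\sqrt n\,\Delta_n(\chi)$ is a sum of martingale differences with bounded conditional fourth moments.

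The increment $\int\gamma_e\,dM_{e,i}$ has conditional variance $\int_{[0,X_i)}\gamma_e^2\,dF_e$. By stability and optional skipping, the sum of all the conditional variances, divided by $n$, tends to $\|\chi\|^2$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives
$$\Delta_n(\chi)\Rightarrow\mathcal N(0,\|\chi\|^2),\tag{EC.9}$$
jointly for finitely many $\chi$.

Let $\chi^*$ be the vector-valued direction with
$$\gamma_e^*=\frac{B_ek_e}{p_eH_v},\qquad\eta^*_e=\frac{\kappa_e}{\pi_v}.$$
The function $\gamma_e^*$ is bounded $F_e$-almost everywhere. For Type A this holds because $H_v\ge c_0$. For Type B it holds because $H_v\ge c_0W_e$, while $|B_ek_e|\le CW_e$ by (EC.3). The Gram matrix of $\chi^*$ is $\Omega$.

### B.1. A uniform expansion

**Lemma EC.3.** *Let Assumptions 1–3 hold. For any random $\theta_n$ with $\delta_n=|\theta_n-\theta|\xrightarrow{P}0$,*
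$$\Psi(\theta_n,\hat P)=J(\theta_n-\theta)+n^{-1/2}\Delta_n(\chi^*)+o_P(n^{-1/2}+\delta_n).$$

*Proof.* **Step 1: a well-covered interval.** For each edge we find $\rho$ such that $n\omega(\rho)=O_P(1)$.

*Type A.* Choose $\rho=\rho_n$ with $1-F(\rho)=n^{-2/3}$. W.h.p. the data contain the first $\lceil c'n\rceil$ terms of an iid uncensored sample. The ratio of their empirical survival function to $1-F(x)$ is a mean-one martingale in $x$. Its variance at $\rho$ is $O(n^{-1/3})$. By Doob's inequality, w.h.p. $R(x+)\ge c'n(1-F(x))$ for all $x\le\rho$.

By (EC.6), on this event
$$\log(n_e\omega(\rho))\le\frac Cn\sum_i\frac{\mathbb I(D_i\ge X_i,\ X_i<\rho)}{1-F(X_i)}.$$
The right side has mean at most $C$, so $n\omega(\rho)=O_P(1)$. It follows that
$$1-\hat F(\rho)\le\omega(\rho)R(\rho)=O_P(n^{-2/3}).\tag{EC.10}$$
Now (EC.5) and Lemma EC.2(a) give $\sup|\hat F-F|=O_P(n^{-1/2})$.

*Type B.* Fix $\zeta\in(r,r+\varepsilon_0]$ with $F(\zeta)<1$. By (EC.2), there are deterministic integers $m=m_n\le n$ with $m/\sqrt n\to\infty$ such that w.h.p. $R(\zeta)\ge m$ on every Type B edge. By (EC.8), $\sup_{[0,\zeta]}|\hat F-F|=O_P(m^{-1/2})$. There are two subcases.

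*Type B1: $r=S_v+s_w^-$.* Here $W(r)=1$, so $R(r)\ge c'n$ w.h.p. Take $\rho=r$.

*Type B2: $r>S_v+s_w^-$.* On $(S_v+s_w^-,\infty)$ the empty path does not contribute to (4). So $W$ is Lipschitz there, and $W(r)=0$. Fix $x_0\in(S_v+s_w^-,r)$. We claim that w.h.p.
$$R(x)\ge c'nW(x)\quad\text{for all }x\in[x_0,\zeta].\tag{EC.11}$$
Choose points $x_l$ with $W(x_l)=2^{-l}W(x_0)$, for the $O(\log n)$ indices with $W(x_l)\ge n^{-1/2}/2$. Apply optional skipping and Chernoff's bound at each $x_l$. On the coverage event, the inequality fails there with probability at most $e^{-c'\sqrt n}$.

Monotonicity extends the inequality to all $x$ with $W(x)\ge n^{-1/2}$, at the cost of a factor two. For the remaining $x$, use $R(x)\ge m\ge\sqrt n$. This proves (EC.11). Take any fixed $\rho\in(x_0,r)$.

In all three cases, (EC.2) and consistency of $\hat F$ give $n\omega(x)\xrightarrow{P}1/(p_eH_v(x))$ for $F$-almost every $x$ in the well-covered interval.

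**Step 2: telescoping.** On each Type B edge, move the mass of both $F$ and $\hat F$ beyond $\zeta$ to $\infty$. By Lemma EC.1(b), w.h.p. this changes none of the values of $\Psi$ at $\theta_n$ used below. Replacing the laws one edge at a time gives
$$\Psi(\theta_n,\hat p,\hat F)-\Psi(\theta_n,\hat p,F)=\sum_e\int k_{n,e}\,d(\hat F_e-F_e).$$
Here $k_{n,e}$ is $k_e$ evaluated at $\theta_n$, at $\hat p$, and at true or estimated laws on the other edges.

By Lemma EC.1(c), $\|k_{n,e}\|_V\le C$, and $k_{n,e}$ is constant beyond $r_e+2\delta_n$. By Lemma EC.1(a,b) and the subsequence principle, $\int|k_{n,e}-k_e|\,dF_e\xrightarrow{P}0$.

The function $\Psi$ is a polynomial in $p$. So Lemma EC.1(a,d) gives
$$\Psi(\theta_n,\hat p,F)=J(\theta_n-\theta)+n^{-1}\sum_e\eta_e^*n_e+o_P(n^{-1/2}+\delta_n).$$
It remains to show, for each edge, that
$$\int k_n\,d(\hat F-F)=n^{-1}\int\gamma^*dM+o_P(n^{-1/2}+\delta_n).\tag{EC.12}$$

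**Step 3: the well-covered part.** By Steps 1 and 2, the function $(n\omega Bk_n-\gamma^*)\mathbb I_{[0,\rho]}$ has variation norm $O_P(1)$. It also tends to zero in $L^1(F)$, in probability. Lemma EC.2(a) gives
$$\int_{[0,\rho]}(Bk_n)\,\omega\,dM=n^{-1}\int_{[0,\rho]}\gamma^*dM+o_P(n^{-1/2}).$$

For Type A, use (EC.5) with $\zeta=\rho$. Its last term is $O_P(n^{-2/3})$ by (EC.10). Also, $n^{-1}\int_{(\rho,\infty)}\gamma^*dM$ has second moment $O(n^{-5/3})$. This proves (EC.12) for Type A.

For Type B, the last term of (EC.5) vanishes w.h.p. Only the interval $(\rho,\zeta]$ remains.

**Step 4: the thinly covered part, Type B1.** Here $\gamma^*=0$ beyond $r$, and $Bk_n=0$ beyond $r+2\delta_n$. Put
$$\xi_\mu=\sum_{l\ge0}2^{-3l/4}\|M^\mu\|_{(r,\,r+2^l/\mu]\cap[0,\zeta]}.$$
The hazard rate is bounded on $[0,\zeta]$, so Lemma EC.2(b) gives $\mathbb E\xi_\mu\le C$. W.h.p., for all $\mu$,
$$\|M^\mu\|_{(r,r+2\delta_n]}\le C\xi_\mu\{1+(\mu\delta_n)^{3/4}\}.$$
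By (EC.7), the remaining integral is $O_P(m^{-1}+m^{-1/4}\delta_n^{3/4})$. This is $o_P(n^{-1/2}+\delta_n)$, because $m/\sqrt n\to\infty$ and $n^{-1/8}\delta_n^{3/4}\le n^{-1/2}+\delta_n$.

**Step 5: the thinly covered part, Type B2.** Let $I=(\rho,\zeta]$. Combine (EC.3), the Lipschitz property of $W$, and (EC.11). W.h.p., for all $\mu$,
$$V_\mu(k_n)\le C\{\min(W(\rho),\mu/n)+\varepsilon_n\},\qquad\varepsilon_n=\delta_n+O_P(m^{-1/2}),\tag{EC.13}$$
where $C$ does not depend on $\rho$.

Insert this in (EC.7), and use $\mathbb E\|M^\mu\|_I\le C\sqrt\mu$. The part containing $\varepsilon_n$ is $O_P(\varepsilon_nm^{-1/2})=o_P(n^{-1/2}+\delta_n)$. The other part has mean at most
$$C\sum_\mu\mu^{-1/2}\min(W(\rho),\mu/n)\le C\sqrt{W(\rho)/n}.$$
Finally, $n^{-1}\int_{(\rho,\infty)}\gamma^*dM$ has second moment at most $C(r-\rho)/n$. Let $n\to\infty$ and then $\rho\uparrow r$. Since $W(\rho)\to0$, (EC.12) follows. ∎

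### B.2. Proofs of Theorem 2 and Corollary 1

By Theorem 1(i), $\hat\theta\xrightarrow{P}\theta$. The second components of $\Psi(\hat\theta,\hat P)$ are zero by (2).

W.h.p. $\hat S_v$ minimizes the estimated $G_v$ over $[\hat S_v-1/n,\hat S_v+1/n]$. The estimated $g_v$ is therefore nonpositive at some point of this interval and nonnegative at another. Apply Lemma EC.3 to $\hat\theta$, and to $\hat\theta$ with $\hat S_v$ moved to each of these two points. The resulting bounds give
$$J(\hat\theta-\theta)+n^{-1/2}\Delta_n(\chi^*)=o_P(n^{-1/2}+|\hat\theta-\theta|).$$
Since $J$ is invertible, $|\hat\theta-\theta|=O_P(n^{-1/2})$, and
$$\sqrt n(\hat\theta-\theta)=-J^{-1}\Delta_n(\chi^*)+o_P(1).\tag{EC.14}$$
Theorem 2 follows from (EC.9).

In Corollary 1, every edge is of Type A and $\tau=\infty$. The function $H_t$ equals $1$ up to $x_t$ and $1-q$ beyond it. Substitute this in (5), and use
$$\int_x^\infty(Bk)^{\otimes2}dF=(1-F(x))\operatorname{Var}(k(D)\mid D>x).$$
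This identity holds because both sides have differential $-(Bk)^{\otimes2}dF$ and vanish as $x\uparrow\bar d$. ∎

### B.3. Proofs of Theorem 3 and Corollary 2

The stocking rule cancels from the likelihood ratio of $P_{n,\chi}$ to $P$. The logarithm of that ratio is
$$\sum_e\Big\{\int\log\Big(1+\frac{\gamma_e}{\sqrt n}\Big)dA_e-\int\frac{\gamma_e}{\sqrt n}\,d\Gamma_e+n_e\log\Big(1+\frac{\eta_e}{\sqrt n}\Big)\Big\}.$$
By Taylor expansion and the martingale law of large numbers, it equals $\Delta_n(\chi)-\frac12\|\chi\|^2+o_P(1)$. With (EC.9), this is local asymptotic normality.

Put $\theta_n=\theta(P_{n,\chi})$. The deterministic claim in the proof of Theorem 1(i), with $\tau=\infty$, gives $\theta_n\to\theta$. The perturbed laws have no atoms, so $\Psi(\theta_n,P_{n,\chi})=0$ for large $n$.

By dominated convergence,
$$\sqrt n\Big(\frac{dF_{n,\chi,e}}{dF_e}(x)-1\Big)\to\gamma_e(x)-\int_0^x\gamma_e\,d\Lambda_e\quad\text{in }L^1(F_e).$$
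By Fubini's theorem, the $F_e$-integral of $k_e$ times this limit is $\int(B_ek_e)\gamma_e\,dF_e$. Telescoping over the edges and using Lemma EC.1(a) gives
$$\sqrt n\{\Psi(\theta_n,P_{n,\chi})-\Psi(\theta_n,P)\}\to\sum_e\Big\{\int(B_ek_e)\gamma_e\,dF_e+p_e\kappa_e\eta_e\Big\}=\langle\chi^*,\chi\rangle .$$
Hence $\sqrt n(\theta_n-\theta)\to-J^{-1}\langle\chi^*,\chi\rangle$. By (EC.14) and Le Cam's third lemma, $\hat\theta$ is regular.

We now apply Theorems 3.11.2 and 3.11.5 of van der Vaart and Wellner (1996). They concern locally asymptotically normal experiments indexed by a linear subspace of a Hilbert space, and a parameter with a continuous linear derivative. They give the convolution and minimax statements of Theorem 3, with covariance equal to the Gram matrix of the derivative's representer. Here we identify directions at distance zero. The representer is $-J^{-1}\chi^*$, and its Gram matrix is $\Sigma$.

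For Corollary 2, parts (ii) and (iii) of Theorem 1 leave only the case in which Assumption 2, (I1) and (I2) hold. An edge with $F_e(\tau_v)=1$ is of Type A. Any other edge has $r_e<\tau_v<\bar d_e$ and is of Type B. ∎

### B.4. Proof of Theorem 4

Apply Lemma EC.3 at $\hat\theta$ and at $\hat\theta+n^{-1/2}\mathbf 1_j$, and subtract. This gives $\hat J\xrightarrow{P}J$. The truncation in Step 2 of that lemma, with Lemma EC.1(a), gives $\hat\kappa_e\xrightarrow{P}\kappa_e$.

Split each integral in $\hat\Omega$ at $\rho$. On $[0,\rho]$, the integrand $(\hat B\hat k)^{\otimes2}n\omega$ has variation norm $O_P(1)$. So (EC.1) lets us replace $d\hat F$ by $dF$. The integrand converges in $F$-measure to $(Bk)^{\otimes2}/(p_eH_v)$. It remains to bound the part beyond $\rho$.

- *Type A.* At observed points beyond $\rho$ we have $\omega\le1-\hat F(\rho)$. By (EC.10), this part is $O_P(n\cdot n^{-4/3})=o_P(1)$.
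- *Type B1.* The integrand vanishes beyond $r+2|\hat\theta-\theta|$. With arbitrarily high probability we may therefore restrict it to $I=(r,r+C/\sqrt n]$. The integral is then at most $Cn\sum_\mu\mu^{-2}A^\mu(I)$, whose mean is $O(\sqrt n/m)=o(1)$.
- *Type B2.* This part is at most $Cn\sum_\mu\mu^{-2}V_\mu(\hat k)^2A^\mu((\rho,\zeta])$. By (EC.13) and Lemma EC.2(b), it is bounded w.h.p. by a variable with mean at most $CW(\rho)$, plus $O_P(n/m^2)$. Let $n\to\infty$ and then $\rho\uparrow r$.

Thus $\hat\Omega\xrightarrow{P}\Omega$, and Slutsky's lemma completes the proof. ∎

### B.5. Proof of Theorem 5

**Identification.** The exploration seasons give $N_v(\bar S)\ge c'n^{2/3}$ w.h.p. Take $\tau_v=\bar S$. The reorder points are positive, so $r_e=\ell_v<\bar S$, which is (I1). For the same reason, $g_v(y;s,P')$ with $y<\bar S$ depends only on the laws on $[0,\bar S)$. So (I2) holds, and $\hat\theta$ is consistent.

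**A preliminary rate.** Let $\zeta$ be the smaller of $\bar S$ and the $(1-n^{-2/9})$-quantile of $F_e$. W.h.p. $R_e(\zeta)\ge c'n^{4/9}$. By (EC.8), and monotonicity beyond $\zeta$,
$$\sup_{[0,\bar S]}|\hat F_e-F_e|=O_P(n^{-2/9}\sqrt{\log n})=O_P(n^{-1/5}).$$
Telescoping and (EC.1) give $\Psi(\theta',\hat P)-\Psi(\theta',P)=O_P(n^{-1/5})$, uniformly for $\theta'$ near $\theta$. The two-point argument of B.2 then gives $|\hat\theta-\theta|=O_P(n^{-1/5})$.

Consequently, the levels used in a non-exploration season $i$ converge to $\theta$ in probability. With probability tending to one as $i\to\infty$, all its order-up-to levels are at least the true ones.

**Stability.** With positive reorder points, the stock after ordering evolves in the same way under lost sales as under backlogging. Under policy $\theta$, the opening inventory equals a reorder point with probability zero. So the stocks and ordering decisions in a season converge almost surely as the levels tend to $\theta$.

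The conditional probability that season $i$ counts toward $N_v(z)$ therefore converges in probability to $H_v(z)$, along non-exploration seasons and at continuity points of $H_v$. The martingale law of large numbers gives stability. The same argument gives $N_u(S_u)\ge c'n$ w.h.p. for every $u$, since policy $\theta$ orders at $u$ with positive probability.

**Coverage.** Fix a path from $u$ to $v$, and consider the seasons that stock at least $S_u$ at $u$. Their subsequent transitions and demands form an iid sequence. If such a season follows the path, carry-over leaves it with stock at least $S_u-\sum D_{e_j}$ at $v$.

The dyadic Chernoff argument for (EC.11) then shows that w.h.p.
$$N_v(z)\ge c'n\,\mathbb P\Big(S_u-\sum D_{e_j}\ge z\Big)$$
wherever this probability is at least $n^{-1/2}$. The exploration seasons give the same inequality for the remaining $z\le\bar S$. Beyond $\bar S$ the probability is zero.

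Hence $N_v\ge c'nW_e$ everywhere, w.h.p. If $r_e>\bar d_e$, then $W_e(\bar d_e)>0$ and the edge is of Type A. If $r_e<\bar d_e$, the edge is of Type B, because $r_e<\bar S$ and $n^{2/3}/\sqrt n\to\infty$. ∎

## Appendix C: Proof of Theorem 6

Consider state $v$ with opening inventory $x$. Using $(S'_v,s_v')$ for one period and acting optimally afterwards costs an extra
$$\mathbb I(x<s_v')\{G_v(S_v')-G_v(S_v)\}+\{\mathbb I(x<s_v')-\mathbb I(x<s_v)\}\{G_v(s_v)-G_v(x)\}.$$
Here we used $G_v(s_v)=K_t+G_v(S_v)$. Telescoping the Bellman equation shows that $\mathcal E(\theta')$ is the expected discounted sum of these terms along the trajectory of $\theta'$.

As $\theta'\to\theta$, the trajectories converge almost surely, as in B.5. The first term therefore contributes
$$\tfrac12\lambda_v^Sg_v'(S_v)(S_v'-S_v)^2+o(|\theta'-\theta|^2).$$

The second term vanishes at $v_1$ for $\theta'$ near $\theta$. At a later state $w$, the opening inventory has subdensity
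$$x\mapsto\sum_{e=(v,w)}p_e\,\mathbb E\big[f_e(X_v^{\theta'}-x)\,\mathbb I(v\text{ is visited})\big],$$
where $X_v^{\theta'}$ is the stock at $v$ under $\theta'$.

The only possible atom of $X_v^\theta$ is $S_v$, and $f_e$ is continuous at $S_v-s_w$. By dominated convergence, the discounted subdensity tends to $\lambda_w^s$ as $(\theta',x)\to(\theta,s_w)$. Integrating from $s_w$ to $s_w'$ shows that the second term contributes
$$\tfrac12\lambda_w^s|g_w(s_w)|(s_w'-s_w)^2+o(|\theta'-\theta|^2).$$
Without setup costs, $g_w(s_w)=0$ and this contribution is negligible.

Sum over the states, set $\theta'=\hat\theta$, and apply Theorem 2. ∎
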